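# THE PRICE OF UNKNOWN SIGNS IN NETWORK-REGULARIZED COX REGRESSION: MINIMAX RATES ON EVERY GRAPH

Claude

*Autonomous unpublished manuscript*

*Abstract:* Linked genes often have effects of similar size but opposite direction, so a realistic network assumption is smoothness of the absolute values of the regression coefficients. We determine the statistical value of this nonconvex assumption in the Cox model with Gaussian covariates of known covariance. It does not improve the minimax rate for the coefficients, but it can make their magnitudes estimable from far fewer subjects than there are relevant variables. For every weighted graph we find the minimax rate for the magnitudes, up to constants that do not depend on the graph. With known signs, the effective dimension is the least sum of squared column norms of a smoothing matrix. With unknown signs, it is the least sum of unsquared column norms. A polynomial-time estimator attains this rate without knowing the smoothness. For sparse coefficients, a thresholded form of network propagation is minimax on every graph up to one logarithmic factor and a parametric term.

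*Key words and phrases:* Absolute Laplacian net, minimax rate, network propagation, semidefinite programming, survival data, variable selection.

## 1. Introduction

Genomic studies of survival measure thousands of genes on a few hundred patients. The usual model (Cox (1972)) gives the hazard of a failure time $T$, conditional on covariates $X\in\mathbb R^p$, as

$$\lambda(u\mid X)=\lambda_0(u)\exp(\beta_0^TX). \tag{1.1}$$

A gene network can compensate for the small sample. Li and Li (2010) and Huang et al. (2011) penalized $\beta^TL\beta$ in linear regression, where $L$ is a graph Laplacian. This favors equal signs for neighbors, although a gene may either activate or repress its targets.

Sun, Lin, Feng and Li (2014) therefore formulated the *absolute Laplacian net*, whose quadratic part is $|\beta|^TL|\beta|$. Because it is nonconvex, they replaced it by a convex surrogate with signs taken from a ridge fit. For $s$ relevant variables they proved sign consistency when $n\gg s^3(s\vee\log p)$, under an irrepresentable condition involving the fitted signs. Related penalties were proposed by Pan, Xie and Shen (2010), Yang et al. (2012), and Kim, Pan and Shen (2013). Zhu, Shen and Pan (2013) proved recovery of an oracle estimator when absolute coefficients form groups. These results leave open how much any procedure can gain from smoothness of $|\beta_0|$, and whether the gain is computationally attainable.

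Sharp answers exist in neighboring problems. With known signs the parameter set is essentially an ellipsoid (Pinsker (1980)), and graph rates were obtained by Sadhanala, Wang and Tibshirani (2016), Kirichenko and van Zanten (2018), and Green, Balakrishnan and Tibshirani (2021). Without a network, the total signal in a linear model can be detected and estimated once $n\gg\sqrt p$ (Ingster, Tsybakov and Verzelen (2010); Dicker (2014)). A similar square-root gain appears in selecting prescribed groups of normal means (Kolar, Lafferty and Wasserman (2011)). In genomics, diffusing unsigned scores over a network is common practice (Cowen et al. (2017)). We know of no minimax theory for unsigned smoothness on a general graph.

We supply such a theory for estimating $|\beta_0|$, the vector that determines the ranking and selection of genes. The minimax rate is given by a semidefinite program. It is not a function of the Laplacian spectrum, and it is attained in polynomial time with no logarithmic loss. We also treat sparse coefficients. One consequence is that a connected module of $s$ genes with effects $\pm s^{-1/2}$ can be located when $n\gg\sqrt s\log p$, while its coefficients cannot be consistently estimated unless $n\gg s$.

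Section 2 defines the effective dimensions and the estimators. Section 3 states the results, Section 4 evaluates them on specific networks, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Methodology

### 2.1. Two effective dimensions

Let $C$ be the censoring time, $\widetilde T=T\wedge C$ and $\Delta=I(T\le C)$. We observe $n$ independent copies of $(\widetilde T,\Delta,X)$. The covariance $\Sigma$ of $X$, a follow-up time $\tau$, and the constant $M\ge2$ in the conditions of Section 3 are known. Throughout, $N$ is standard normal, $\|\cdot\|$ is the Euclidean or operator norm, and scalar functions act on vectors coordinatewise.

The network is any undirected graph on $V=\{1,\dots,p\}$ with positive edge weights $w_{ij}$. Its Laplacian $L$ is defined by

$$\mathcal E(f)=f^TLf=\sum_{\{i,j\}}w_{ij}(f_i-f_j)^2,$$

where the sum is over edges. Vectors and matrices indexed by a subset of $V$ are extended by zero when needed.

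For $A\subset V$ and $t\ge0$, let $\mathcal K(t,A)$ be the set of matrices $K\in\mathbb R^{A\times A}$, not necessarily symmetric, such that

$$f^TKf\ge\|f\|^2-t\mathcal E(f)\qquad\text{for all }f\in\mathbb R^A. \tag{2.1}$$

These are linear filters that do not suppress smooth vectors. Define

$$D_q(t,A)=\min_{K\in\mathcal K(t,A)}\sum_{j\in A}\|Ke_j\|^q,\qquad q=1,2,$$

and omit $A$ when $A=V$. Diagonalizing $L$ shows that $D_2(t)=\|(I-tL)_+\|_F^2$, where the positive part is spectral. Thus $D_2$ is a soft count of the eigenvalues below $1/t$. Since $K=2I$ is strictly feasible, Lagrange duality gives

$$D_1(t,A)=\max\Big\{\operatorname{tr}\{(I-tL_{AA})\Gamma\}:\ \Gamma\succeq0,\ \max_{j\in A}\|\Gamma e_j\|\le1\Big\}. \tag{2.2}$$

Both dimensions are continuous and nonincreasing in $t$. Taking $\Gamma=\mathbf 1\mathbf 1^T/\sqrt p$ and $\Gamma=(I-tL)_+$, and using the Cauchy–Schwarz inequality, we obtain

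$$\sqrt p\vee D_2(t)\le D_1(t)\le\sqrt{pD_2(t)}\le p. \tag{2.3}$$

### 2.2. From survival data to a Gaussian sequence

We combine inverse censoring weights (Koul, Susarla and Van Ryzin (1981)) with the Gaussian identity used by Brillinger (1982). Let $\widehat F(u)$ be the Kaplan–Meier estimator of $F(u)=P(C\ge u)$, truncated below at $1/M$. Put

$$\omega_i=\frac{\Delta_iI(\widetilde T_i\le\tau)}{n\widehat F(\widetilde T_i)},\qquad \sigma^2=\frac{2M^3}{n}.$$

Let $y$ be $\Sigma^{-1}\sum_i\omega_iX_i$ plus a simulated $N(0,\sigma^2I-\|\omega\|^2\Sigma^{-1})$ vector. Lemma 1 shows that $y$ behaves like $N(\alpha\beta_0,\sigma^2I)$ for a scalar $\alpha>0$.

A vector $y\sim N(\gamma,\sigma^2I)$ can be split into independent noisier copies. To do so, take normalized increments of $uy+\sigma W(u)$, $0\le u\le1$, where $W$ is a simulated Brownian bridge. In this way we form copies $y'$ and $y''$ of variance $4\sigma^2$, and copies $y^{(r)}$ of variance $2^{r+1}\sigma^2$ for $1\le r\le\lceil\log_2n\rceil$.

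Sections 2.3 and 2.4 construct estimates $x$ of $\alpha|\beta_0|$ without using $y''$. We remove $\alpha$ as follows. With $\psi(z)=1-\exp(-e^z)$, define

$$\Psi(l,\rho)=\big(E\psi(l+\rho N),\,E\{N\psi(l+\rho N)\}\big),\qquad \alpha(l,\rho)=E\psi'(l+\rho N).$$

Let $B\subset V$ minimize $\|x_{B^c}\|^2+\sigma^2\sqrt{|B|}$, which requires only sorting, and put

$$\hat\zeta=\{(y''_B)^T\Sigma_{BB}\,y''_B-4\sigma^2\operatorname{tr}\Sigma_{BB}\}_+^{1/2}.$$

Choose $(\hat l,\hat\rho)$ to minimize $\|\Psi(l,\rho)-(\sum_i\omega_i,\hat\zeta)\|$ over a grid of mesh $n^{-1/2}$ in $[-\log M,\log M]\times[0,M^{3/2}]$. Set $\hat\alpha=\alpha(\hat l,\hat\rho)$. The final estimate $\widehat m$ is the projection of $x/\hat\alpha$ onto the centered ball of radius $M$.

### 2.3. Estimating magnitudes without signs

Small and large magnitudes need different statistics. For $z\ge0$, let

$$\phi_1(z)=(1-e^{-z^2/4})^{1/2},\qquad \phi_2(z)=E|z+N|-E|N|,\qquad \phi=\phi_1+\phi_2.$$

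Both summands are increasing and have bounded continuous derivatives. Since $\phi_1'(0)=1/2$ and $\phi_2'$ increases strictly from 0 to 1, $\phi$ is a bi-Lipschitz bijection of $[0,\infty)$.

Fix $t$ and $K\in\mathcal K(t)$. Let $h\ge1$ be an absolute constant chosen in the proof of Theorem 1.

*Step 1.* Put $\kappa_j=\|Ke_j\|$ and $v=(I+tL)^{-1}\kappa$. For integers $b$, let

$$V_b=\{j:bh\le\log v_j<(b+1)h\},\qquad J_b=V_{b-1}\cup V_b\cup V_{b+1}.$$

Let the $k_b$ columns of $U_b$ be the orthonormal eigenvectors of $tL_{J_bJ_b}$ with eigenvalues at most $1/8$. Set $x=0$. For $r=\lceil\log_2n\rceil,\dots,1$, carry out Steps 2–4 with $\varsigma^2=2^{r+1}\sigma^2$.

*Step 2.* Put $\tilde x=(I+h^2tL)^{-1}x$ and $o^{(i)}=\phi_i(\tilde x/\varsigma)$ for $i=1,2$. Compute

$$Z^{(1)}_j=1-\sqrt2\exp\{-(y_j^{(r)})^2/(2\varsigma^2)\},\qquad Z^{(2)}_j=|y_j^{(r)}|/\varsigma-E|N|.$$

*Step 3.* On each nonempty $V_b$, let $\hat\mu^{(2)}$ be the least squares fit of $Z^{(2)}$ on the corresponding rows of $U_b$, with offset $o^{(2)}$. If $k_b=0$, let $\hat\mu^{(1)}=o^{(1)}$ there. Otherwise set $\eta=\frac12(k_b/|J_b|)^{1/2}$ and $\mathbf B=\operatorname{diag}(1,h^2\eta^{-1}I_{k_b})$. Visit each $j\in V_b$ once, in a fixed order. With $a_j=(o_j^{(1)},e_j^TU_b)^T$, compute

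$$\theta_j=a_j^T\mathbf Ba_j,\qquad \hat\mu_j^{(1)}=(\theta_j\wedge1)^{1/2},\qquad \mathbf B^{-1}\leftarrow\mathbf B^{-1}+\eta\{(\theta_j\wedge1)-Z_j^{(1)}\}\frac{a_ja_j^T}{\theta_j}. \tag{2.4}$$

Skip the update if $\theta_j=0$.

*Step 4.* Replace $x$ by $\varsigma\phi^{-1}\{(\hat\mu^{(1)}+\hat\mu^{(2)})_+\}$.

Recursion (2.4) is a log-determinant mirror descent update, a device from online learning (Davis et al. (2007); Kotłowski and Neu (2019)). It takes the place of a nonconvex fit of squared linear forms.

To choose $t$, put $t_\ell=\min\{t:D_1(t)\le2^\ell\sqrt p\}$ for $1\le\ell\le\lceil\log_2p\rceil+1$, omitting any $\ell$ for which the set is empty. Let $x_\ell$ be the output for $t_\ell$ and an optimal $K$. Following the pairwise testing idea of Baraud (2011), define, with $0/0=0$,

$$\mathcal T(x,x')=\sum_j\frac{x_j'-x_j}{x_j'+x_j}\Big\{(y_j')^2-4\sigma^2-\frac{(x_j+x_j')^2}{4}\Big\},\qquad \pi_\ell=2^\ell\sqrt p\,\sigma^2.$$

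Select $\hat\ell$ to minimize $\max_{\ell'}\{\mathcal T(x_\ell,x_{\ell'})-\pi_{\ell'}+\pi_\ell\}$. Rescale $x_{\hat\ell}$ as in Section 2.2 to obtain $\widehat m$.

In the real-number model of computation, this takes polynomial time. It requires $O(\log p)$ semidefinite programs, which involve only the graph, followed by matrix operations and one-dimensional integrals. Feasible solutions within a constant factor of optimal suffice.

### 2.4. Sparse coefficients

For sparse signals we use a capped heat kernel. Given $t$, put $P=\exp\{-t\log(4p)L\}$. Let $Q_j$ be the probability vector of least Euclidean norm satisfying $Q_j\le2Pe_j$ coordinatewise. With a sufficiently large absolute constant $h'$, define

$$\check m_j=\Big\{\sum_iQ_{ji}(y_i')^2-4\sigma^2\Big\}_+^{1/2},\qquad \lambda_j=h'\sigma\{\|Q_j\|\log(4p)\}^{1/2},\qquad x_j=(\check m_j-\lambda_j)_+.$$

Rescaling $x$ gives an estimator $\widehat m_t$. The cap lets the kernel adapt to the unknown support.

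## 3. Theoretical Properties

We use the following conditions.

(C1) $X\sim N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/M,M]$.

(C2) $\Lambda_0(\tau)=\int_0^\tau\lambda_0(u)\,du\in[1/M,M]$. The censoring time is independent of $(T,X)$, has no atoms in $[0,\tau)$, and satisfies $P(C\ge\tau)\ge1/M$.

(C3) $\|\beta_0\|\le M$.

Condition (C3) bounds the variance of the log hazard ratio and permits many small effects. No condition is placed on the graph, and there is no irrepresentable or minimum signal condition. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $M$.

For $R>0$, define

$$\Theta(R)=\{\beta:\|\beta\|\le M,\ \mathcal E(|\beta|)\le R^2\},\qquad r_q(R)=1\wedge\inf_{t\ge0}\Big\{tR^2+\frac{D_q(t)}n\Big\}.$$

Minimax risks refer to squared Euclidean loss, and their suprema include all baseline hazards and censoring laws satisfying (C2). We begin with two benchmarks, which follow classical lines.

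**Proposition 1** (Benchmarks). *Assume* (C1)–(C3) *with $\Sigma$ diagonal.*

(a) *If a vector $\epsilon\in\{-1,1\}^p$ with $\beta_{0j}=\epsilon_j|\beta_{0j}|$ is known, the minimax risk for $|\beta_0|$ over $\Theta(R)$ is of order $r_2(R)$.*

(b) *If the signs are unknown and $A$ is a union of connected components, the minimax risk for $\beta_0$ over the members of $\Theta(R)$ supported on $A$ is $\gtrsim1\wedge(|A|/n)$, for every $R>0$.*

With $A=V$, part (b) gives the rate that holds without a network. Thus no graph improves the worst-case order of the coefficient error, or of the error in the linear predictor. Our main result shows that magnitudes behave differently.

**Theorem 1** (Minimax rate with unknown signs). *Under* (C1)–(C3), *for every weighted graph and all $n$ and $p$, the following hold.*

(a) (Adaptive upper bound) *The estimator of Section 2.3 satisfies*

$$E\big\|\widehat m-|\beta_0|\big\|^2\lesssim1\wedge\inf_{t\ge0}\Big\{t\,\mathcal E(|\beta_0|)+\frac{D_1(t)}n\Big\}.$$

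(b) (Optimality) *If $\Sigma$ is diagonal, then for every $R>0$,*

$$\inf_{\widetilde m}\sup_{\beta_0\in\Theta(R)}E\big\|\widetilde m-|\beta_0|\big\|^2\asymp r_1(R).$$

The entire cost of unknown signs is therefore the replacement of $\sum_j\|Ke_j\|^2$ by $\sum_j\|Ke_j\|$. The nonconvexity of $\Theta(R)$ causes no gap between statistical and computational limits. The estimator does not use $R$. Taking $t=0$ shows that its risk is $O(p/n)$ even if the network is wrong.

By (2.3), consistency in Theorem 1 requires $n\gg\sqrt p$. Sparsity removes this restriction. For $1\le s\le p$, put

$$r_{1,s}(R)=1\wedge\inf_{t\ge0}\Big\{tR^2+\frac1n\max_{|A|\le s}D_1(t,A)\Big\}.$$

**Theorem 2** (Sparse coefficients). *Under* (C1)–(C3), *for every weighted graph, the following hold.*

(a) (Oracle inequality) *If $A$ is the support of $\beta_0$, then for every $t\ge0$,*

$$E\big\|\widehat m_t-|\beta_0|\big\|^2\lesssim\log(4p)\Big\{t\,\mathcal E(|\beta_0|)+\frac{D_1(t,A)}n\Big\}+\frac1n.$$

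(b) (Near optimality) *If $\Sigma$ is diagonal, the minimax risk $\mathcal R_s$ for $|\beta_0|$ over the $s$-sparse members of $\Theta(R)$ satisfies*

$$r_{1,s}(R)\lesssim\mathcal R_s\lesssim r_{1,s}(R)\log(4p)+1/n.$$

Only the graph around the true support enters part (a), and $p$ may be exponential in a power of $n$. Both theorems also control selection errors. If all nonzero coefficients have magnitude at least $d$, then $\widehat A=\{j:\widehat m_j>d/2\}$ satisfies

$$E|\widehat A\,\triangle\,A|\le4d^{-2}E\big\|\widehat m-|\beta_0|\big\|^2, \tag{3.1}$$

because each misclassified variable contributes at least $d^2/4$ to the loss.

## 4. Examples

### 4.1. Regulatory modules

Suppose the graph has connected components of sizes $p_1,\dots,p_k$, as in the simulations of Sun et al. (2014). Let $t$ exceed the reciprocal of the least positive eigenvalue of $L$. Take $K$ to be averaging within components, and let $\Gamma$ have blocks $\mathbf 1\mathbf 1^T/\sqrt{p_b}$. Their primal and dual values agree, so

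$$D_1(t)=\sum_{b=1}^k\sqrt{p_b},\qquad\text{whereas}\qquad D_2(t)=k.$$

If each component is a clique with edge weights $1/p_b$, the spectrum of $L$ depends only on $k$ and $p$. Yet $D_1$ ranges from order $k+\sqrt p$ to order $\sqrt{kp}$. Hence no formula based on eigenvalues alone gives the rate.

Now let $s$ relevant genes fill modules of size $p_0$, with effects $\pm s^{-1/2}$. Then $D_1(t,A)=s/\sqrt{p_0}$. Theorem 2 and (3.1) give $o(s)$ expected selection errors once

$$n\gg s\log p/\sqrt{p_0}.$$

When $p_0\gg\log^2p$, this allows $n=o(s)$. In that range Proposition 1(b) rules out consistent estimation of $\beta_0$, even with the support known.

### 4.2. Homogeneous networks

On a vertex-transitive graph, all columns of $(I-tL)_+$ have equal norm. Scaling them to unit length in (2.2) gives $D_1(t)=\sqrt{pD_2(t)}$. The effective dimension is then exactly the geometric mean of its values with known signs and with no network.

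On the discrete torus of fixed dimension $d$, we have $D_2(t)\asymp1+p(1+t)^{-d/2}$. With constants also depending on $d$,

$$r_1(R)\asymp1\wedge\frac pn\wedge\Big\{\frac{\sqrt p}n+R^{\frac{2d}{d+4}}\Big(\frac pn\Big)^{\frac4{d+4}}\Big\},\qquad r_2(R)\asymp1\wedge\frac pn\wedge\Big\{\frac1n+R^{\frac{2d}{d+2}}\Big(\frac pn\Big)^{\frac2{d+2}}\Big\}.$$

## 5. Discussion

An unsigned network can reveal where effects lie well before their directions can be estimated. This agrees qualitatively with the simulations of Sun et al. (2014), where network penalties improved selection while mean squared errors changed little. Our results characterize the assumption behind the absolute Laplacian net. They do not analyze the minimizer of that penalized likelihood.

There are several limitations. We assume independent censoring and Gaussian covariates with known covariance. Some knowledge of $\Sigma$ is needed even to estimate the total signal in dense linear models with $p\gg n$ (Verzelen and Gassiat (2018)). The estimators are randomized, and their constants have not been tuned for practice. Theorem 2 leaves a logarithmic gap and takes $t$ as an input.

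Finally, Sun et al. (2014) divide each coefficient by the square root of its degree $d_j$. The scaled coefficients are those of the covariates $\sqrt{d_j}X_j$, so our results cover their normalization with constants that also depend on $\max_jd_j/\min_jd_j$. For the unnormalized Laplacian used here, the constants are free of the degrees.

## Appendix: Proofs

Write $l=\log\Lambda_0(\tau)$, $\rho^2=\beta_0^T\Sigma\beta_0$, $\alpha=\alpha(l,\rho)$ and $m=\alpha|\beta_0|$. By compactness, $\alpha\asymp\hat\alpha\asymp1$. The matrices $(I+tL)^{-1}$ and $e^{-tL}$ are symmetric, nonnegative and doubly stochastic. Applying an $a$-Lipschitz map at every vertex multiplies $\mathcal E$ by at most $a^2$. We also use

$$\big|(a^2+b+c)_+^{1/2}-a\big|\le|b|/a+|c|^{1/2},\qquad a\ge0, \tag{A.1}$$

with $0/0=0$.

**Lemma 1** (Gaussian reduction). *There is a random vector $\gamma$ such that $\delta=\|\gamma-\alpha\beta_0\|$ satisfies $E\delta^2\lesssim1/n$, and the conditional density of $y$ given $\gamma$ is at most $\sqrt2$ times that of $N(\gamma,\sigma^2I)$. Moreover, whichever statistic $\hat\zeta$ is used,*

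$$E(\hat\alpha-\alpha)^2\lesssim E(\hat\zeta-\alpha\rho)^2+1/n.$$

*Proof.* Write $\beta_0=\rho u$ with $u^T\Sigma u=1$, and put $N_i=u^TX_i$. Then $\Sigma^{-1}X_i-N_iu$ is $N(0,\Sigma^{-1}-uu^T)$ and independent of $(N_i,T_i,C_i)$. Given all these triples,

$$y\sim N(\gamma,\sigma^2I-\|\omega\|^2uu^T),\qquad \gamma=u\sum_i\omega_iN_i.$$

Since $\|\omega\|^2\|u\|^2\le\sigma^2/2$, the density bound follows.

Stein's identity shows that the second coordinate of $\Psi(l,\rho)$ is $\alpha\rho$. With $F$ in place of $\widehat F$, the vector $\sum_i\omega_i(1,N_i)$ is an average of independent unbiased estimates of $\Psi(l,\rho)$ with bounded variances. Using $\widehat F$ changes it by at most

$$M^2\sup_{[0,\tau]}|\widehat F-F|\cdot n^{-1}\sum_i(1+|N_i|).$$

The inequality of Bitouzé, Laurent and Massart (1999), with failure and censoring interchanged, gives an absolute constant $c$ such that

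$$P\Big\{\sqrt n\,P(T>\tau)\sup_{[0,\tau]}|\widehat F-F|>z\Big\}\le2.5e^{-2z^2+cz}\qquad(z>0).$$

Truncation at $1/M$ only reduces this error. As $P(T>\tau)\gtrsim1$, the Cauchy–Schwarz inequality yields

$$E\Big\|\sum_i\omega_i(1,N_i)-\Psi(l,\rho)\Big\|^2\lesssim1/n.$$

In particular, $E\delta^2\lesssim1/n$.

The Jacobian of $\Psi$ is $E\{\psi'(l+\rho N)(1,N)^T(1,N)\}$. It is bounded and uniformly positive definite on the parameter rectangle, so $\Psi$ is bi-Lipschitz there. Since $\alpha(\cdot,\cdot)$ is Lipschitz, the last assertion follows. ∎

Let $E_\gamma$ denote expectation when $y\sim N(\gamma,\sigma^2I)$. By Lemma 1, the true expectation of a nonnegative function of the copies is at most $\sqrt2$ times its expectation under $EE_\gamma$.

**Lemma 2** (Rescaling). *Let $x$ be computed from the copies other than $y''$. For every $t\ge0$ and every $A$ containing the support of $\beta_0$,*

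$$E\big\|\widehat m-|\beta_0|\big\|^2\lesssim EE_\gamma\|x-m\|^2+t\mathcal E(m)+\{D_1(t,A)+1\}/n.$$

*Proof.* We have $\|\widehat m-|\beta_0|\|\lesssim\|x-m\|+|\hat\alpha-\alpha|$, so it suffices to bound the error of $\hat\zeta$. Condition on $B$ and apply (A.1) with $a^2=\gamma_B^T\Sigma_{BB}\gamma_B$. The linear noise term has second moment $\lesssim\sigma^2a^2$. The centered quadratic term has first absolute moment $\lesssim\sigma^2\sqrt{|B|}$. Also, $|a-\alpha\rho|\lesssim\delta+\|m_{B^c}\|$. The definition of $B$ therefore gives

$$E_\gamma(\hat\zeta-\alpha\rho)^2\lesssim\sigma^2+\delta^2+E_\gamma\|x-m\|^2+\min_{B'}\{\|m_{(B')^c}\|^2+\sigma^2\sqrt{|B'|}\}.$$

Let $B'$ index the $k$ largest entries of $m$, with $k$ minimal subject to $\|m_{(B')^c}\|^2\le2t\mathcal E(m)$. If $k\ge1$, let $m_{(k)}$ be the $k$th largest entry and put $g=m\wedge m_{(k)}$. Minimality implies $\|g\|^2>2t\mathcal E(m)\ge2t\mathcal E(g)$. The matrix $gg^T/(\|g\|m_{(k)})$ is feasible in (2.2) and has value at least $\sqrt k/2$. Hence $\sqrt k\le2D_1(t,A)$, and Lemma 1 finishes the proof. ∎

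The next lemma uses the ground state transformation and localization, two standard tools for Schrödinger operators (Cycon et al. (1987)).

**Lemma 3** (Blocks). *In Step 1, $v>0$ and $\sum_b\sqrt{k_b|J_b|}\le6e^{3h}\sum_j\kappa_j$. For every $f\in\mathbb R^p$ there are vectors $c_b$ with $\sum_b\|c_b\|^2\le3\|f\|^2$ and*

$$\sum_b\|(f-U_bc_b)_{V_b}\|^2\le432\{t\mathcal E(f)+h^{-2}\|f\|^2\}.$$

*Proof.* Put $H=(I+tL)^{-1}$. Applying (2.1) to the indicator of a component shows that $\kappa$ does not vanish identically on it. For $t>0$, $H$ is positive within components, so $v>0$. For $t=0$, we have $v_j\ge K_{jj}\ge1$. In addition, $\sum_jv_j=\sum_j\kappa_j$ and

$$\|KHe_j\|\le\sum_iH_{ij}\kappa_i=v_j.$$

Let $u$ be a column of $U_b$ and $g=Hu$. Since $\|g\|\le1$ and $(1-z)/(1+z)^2\ge1-3z$ for $z\ge0$,

$$\|KHu\|\ge g^TKg\ge g^T(I-tL)g\ge1-3t\mathcal E(u)\ge1/2.$$

Summing over columns gives $k_b\le4\sum_{j\in J_b}v_j^2$. On $J_b$ the entries of $v$ vary by a factor of at most $e^{3h}$, so $\sqrt{k_b|J_b|}\le2e^{3h}\sum_{j\in J_b}v_j$. Each vertex lies in three sets $J_b$, which proves the first bound.

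Orient each edge so that $v_i\ge v_j$, and put $\varrho_{ij}=(v_i/v_j)^{1/2}$. Expanding and using $(I+tL)v=\kappa$ gives

$$\|f\|^2+t\mathcal E(f)=t\sum_{\{i,j\}}w_{ij}(f_i/\varrho_{ij}-\varrho_{ij}f_j)^2+\sum_j\kappa_jf_j^2/v_j.$$

Furthermore,

$$|f_j|\log(v_i/v_j)\le|f_j|(\varrho_{ij}-\varrho_{ij}^{-1})\le|f_i/\varrho_{ij}-\varrho_{ij}f_j|+|f_i-f_j|.$$

Consequently,

$$t\sum_{\{i,j\}}w_{ij}f_j^2\log^2(v_i/v_j)\le2\|f\|^2+4t\mathcal E(f). \tag{A.2}$$

Let $\chi$ be the trapezoidal function equal to 1 on $[0,1]$ and 0 outside $(-1,2)$. Put $\chi_b(j)=\chi(h^{-1}\log v_j-b)$ and $c_b=U_b^T(\chi_bf)$. Then $\chi_b=1$ on $V_b$ and $\chi_b=0$ off $J_b$. Also,

$$\sum_b\chi_b(j)^2\le3,\qquad \sum_b\{\chi_b(i)-\chi_b(j)\}^2\le6h^{-2}\log^2(v_i/v_j).$$

The first inequality bounds $\sum_b\|c_b\|^2$. By the definition of $U_b$, we have $\|\chi_bf-U_bc_b\|^2\le8t\mathcal E(\chi_bf)$. Write each edge difference of $\chi_bf$ as $\chi_b(i)(f_i-f_j)+f_j\{\chi_b(i)-\chi_b(j)\}$. Then (A.2) gives

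$$\sum_bt\mathcal E(\chi_bf)\le6t\mathcal E(f)+12h^{-2}\{2\|f\|^2+4t\mathcal E(f)\},$$

and the result follows because $h\ge1$. ∎

**Lemma 4** (One-pass fit). *Suppose the variables $Z_j^{(1)}\in[-1,1]$, $j\in V_b$, are independent with means $\mu_j^2$, where $\mu_j\in[0,1]$, and the offset $o=o^{(1)}$ is fixed. For every $c\in\mathbb R^{k_b}$,*

$$E\|(\hat\mu^{(1)}-\mu)_{V_b}\|^2\le6\|(o+U_bc-\mu)_{V_b}\|^2+2h^{-2}\|c\|^2+16h^2\sqrt{k_b|J_b|}.$$

*Proof.* The case $k_b=0$ is immediate. Otherwise, drop the superscript and put

$$\mathbf B_*=(1,c^T)^T(1,c^T)+\operatorname{diag}(0,h^2\eta^{-1}I),\qquad \theta_j^*=a_j^T\mathbf B_*a_j.$$

The potential

$$\operatorname{tr}(\mathbf B^{-1}\mathbf B_*)-\log\det(\mathbf B^{-1}\mathbf B_*)-(k_b+1)$$

is nonnegative and initially equals $\eta\|c\|^2/h^2$.

Let $g_j=\hat\mu_j^2-Z_j\in[-1,2]$. Since $\eta g_j\ge-1/2$, update (2.4) preserves positive definiteness. It changes the potential by

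$$\eta g_j\theta_j^*/\theta_j-\log(1+\eta g_j)\le\eta g_j(\theta_j^*/\theta_j-1)+4\eta^2.$$

The ratio $\theta_j^*/\theta_j$ is a bounded function of earlier observations. Summing and taking expectations gives

$$E\sum_{j:\theta_j>0}(\hat\mu_j^2-\mu_j^2)(1-\theta_j^*/\theta_j)\le h^{-2}\|c\|^2+4\eta|J_b|. \tag{A.3}$$

For $z>0$ and $\mu,z_*\ge0$, we claim that

$$(z^2-\mu^2)(1-z_*^2/z^2)\ge\tfrac12(z-\mu)^2-3(z_*-\mu)^2. \tag{A.4}$$

If $|z_*-\mu|\le|z-\mu|/2$, write the left side as $(z-\mu)(z-z_*)(1+\mu/z)(1+z_*/z)$, which is at least $(z-\mu)^2/2$. Otherwise write it as $(z-\mu z_*/z)^2-(z_*-\mu)^2$ and use $(z-\mu)^2<4(z_*-\mu)^2$. This proves (A.4).

Apply it with $z=\hat\mu_j$ and $z_*=\sqrt{\theta_j^*}$. If $\theta_j>1$, replacing $\theta_j$ by 1 only decreases the summand in (A.3), because $\mu_j\le1$. If $\theta_j=0$, then $\hat\mu_j=\theta_j^*=0$ and the right side of (A.4) is nonpositive. Finally, the reverse triangle inequality in $\mathbb R^2$ gives

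$$\sum_{j\in V_b}\big(\sqrt{\theta_j^*}-\mu_j\big)^2\le\|(o+U_bc-\mu)_{V_b}\|^2+h^2k_b/\eta.$$

Substituting the value of $\eta$ completes the proof. ∎

For lower bounds we fix any admissible censoring law and reveal the uncensored failure times, which can only help an estimator. With $\Lambda_0(u)=u/\tau$, model (1.1) becomes

$$Y=-\log(T/\tau)=\beta^TX+\xi, \tag{A.5}$$

where $\xi$ is independent of $X$ and has density $f_0(z)=\exp(-z-e^{-z})$.

**Lemma 5** (Information under random signs). *Let $\mathbf X_j\sim N(0,I_n)$, uniform signs $\epsilon_j$, and $\boldsymbol\xi\sim f_0^{\otimes n}$ be mutually independent. Let $\mathbf Y=\sum_j\epsilon_j\mu_j\mathbf X_j+\boldsymbol\xi$, where $0\le\mu_j\le1/2$. Then the mutual information satisfies $I(\mathbf X;\mathbf Y)\lesssim n^2\sum_j\mu_j^4$.*

*Proof.* By the chain rule and independence,

$$I(\mathbf X;\mathbf Y)\le\sum_jI(\mathbf X_j;\mathbf Y,\mathbf X_{-j},\epsilon_{-j})=\sum_jI(\mathbf X_j;\epsilon_j\mu_j\mathbf X_j+\boldsymbol\xi).$$

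It suffices to treat one column with $\mu>0$. Let $f_1=(1-\mu^4)f_0+\mu^4f_c$, where $f_c$ is the Cauchy density. Define

$$f_\pm(z)=\tfrac12\{f_0(z-\mu N)\pm f_0(z+\mu N)\},\qquad a=E\int\frac{(f_+-f_1)^2}{f_1},\qquad b=E\int\frac{f_-^2}{f_1}.$$

The mutual information is at most the Kullback–Leibler divergence of the joint law from $N(0,I_n)\otimes f_1^{\otimes n}$, and hence at most $\log(1+\chi^2)$. Since $f_+f_-$ is odd in $N$,

$$1+\chi^2=\tfrac12\{(1+a+b)^n+(1+a-b)^n\}\le(1+a)^n\cosh(nb)\le e^{na+n^2b^2/2}.$$

It remains to show that $a\lesssim\mu^4$ and $b\lesssim\mu^2$.

Because $2e^{-1/2}>1$, the integrals $\int f_0^{(i)}(z-u)^2/f_0(z)\,dz$ are bounded for $i=1,2$ and $|u|\le1/2$. On the event $|\mu N|\le1/2$, Taylor's formula thus gives

$$\int(f_+-f_0)^2/f_1\lesssim\mu^4N^4,\qquad \int f_-^2/f_1\lesssim\mu^2N^2.$$

On its complement, $f_1\ge\mu^4f_c$ bounds both integrals by a constant times $\mu^{-4}(1+\mu^2N^2)$. The Gaussian tail makes the expected contribution $O(\mu^4)$. Lastly, $\int(f_0-f_1)^2/f_1\le2\mu^8\int(f_0^2+f_c^2)/f_1\lesssim\mu^4$. ∎

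**Lemma 6** (Packing). *Let $\Gamma\succeq0$ have trace $S$ and diagonal entries at most $\nu$, and suppose $k=S/\|\Gamma\|\ge256$. There are at least $e^{k/64}$ nonnegative vectors $g$, supported on $\{j:\Gamma_{jj}>0\}$, whose pairwise squared distances are $\gtrsim S$ and which satisfy*

$$g^T\Sigma g=S,\qquad \mathcal E(g)\lesssim\operatorname{tr}(L\Gamma),\qquad \|g\|_4^4\lesssim\nu S.$$

*Proof.* Let $f\sim N(0,\Gamma)$, and let $d$ be the distance from its positive part $f^+$ to a fixed line $\mathbb Ru$, where $\|u\|=1$. We have $\operatorname{Var}(f_j^+)\ge\Gamma_{jj}/3$. The Gaussian Poincaré inequality bounds both $\operatorname{Var}(u^Tf^+)$ and $\operatorname{Var}(d)$ by $S/k$. Hence $(Ed)^2\ge S/3-2S/k\ge S/4$. Gaussian concentration gives $P(d\le\sqrt S/4)\le e^{-k/32}$.

By Markov's inequality, with probability at least $1/2$,

$$\|f\|^2\le6S,\qquad \mathcal E(f)\le6\operatorname{tr}(L\Gamma),\qquad \|f\|_4^4\le18\nu S.$$

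Start with an arbitrary line. Successively choose realizations in this event whose positive parts are farther than $\sqrt S/4$ from that line and from the lines through all earlier choices. The union bound permits at least $e^{k/32}/2-1\ge e^{k/64}$ choices. Each has $\|f^+\|\asymp\sqrt S$, so rescaling to $g^T\Sigma g=S$ changes only constants. ∎

**Lemma 7** (Lower bound on a given set). *Let $\Sigma$ be diagonal, $t>0$ and $D=D_1(t,A)$. The minimax risk for $|\beta_0|$ over the members of $\Theta(R)$ supported on $A$ is $\gtrsim r_*:=\min\{1,tR^2,D/n\}$.*

*Proof.* Assume $D>0$. We first cut an optimal $\Gamma$ in (2.2) into disjointly supported pieces. Put $G_j=\Gamma^{1/2}e_j$. Then

$$\operatorname{tr}\Gamma\ge D,\qquad t\sum_{\{i,j\}}w_{ij}\|G_i-G_j\|^2=t\operatorname{tr}(L\Gamma)\le\operatorname{tr}\Gamma.$$

Restrict $b$ to a residue class modulo 3 for which the sets $\{j:2^b\le\|G_j\|<2^{b+1}\}$ carry at least a third of $\operatorname{tr}\Gamma$. Let $\chi$ now be the trapezoidal function equal to 1 on $[1,2]$ and 0 outside $(1/2,4)$. Let $\Pi_b$ project onto the eigenvectors of $\Gamma$ with eigenvalues at most $2\cdot4^{-b}$. Define $\Gamma_b$ as the Gram matrix of the vectors

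$$\chi(2^{-b}\|G_j\|)\,\Pi_bG_j,\qquad j\in V,$$

and put $S_b=\operatorname{tr}\Gamma_b$ and $\nu_b=16\cdot4^b$. These matrices have disjoint supports in $A$, diagonal entries at most $\nu_b$, and norms at most $32/\nu_b$.

The constraint in (2.2) implies

$$\|(I-\Pi_b)G_j\|^2\le\tfrac12\,4^b\|\Gamma e_j\|^2\le\tfrac12\,4^b.$$

Thus $\sum_bS_b\ge\operatorname{tr}\Gamma/6$. The maps $G\mapsto\chi(2^{-b}\|G\|)\Pi_bG$ have a common absolute Lipschitz constant, and each edge meets at most two supports. Hence $\sum_bt\operatorname{tr}(L\Gamma_b)\lesssim\sum_bS_b$. Discard the blocks with $S_b=0$, and those whose ratio $t\operatorname{tr}(L\Gamma_b)/S_b$ exceeds twice the overall ratio. With $\tilde k_b=S_b/\|\Gamma_b\|$, the remaining blocks satisfy

$$S:=\sum_bS_b\ge D/12,\qquad t\operatorname{tr}(L\Gamma_b)\lesssim S_b,\qquad \nu_bS_b\le32\tilde k_b.$$

Below, $c_0>0$ is a sufficiently small constant depending only on $M$.

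*Case 1: blocks with $\tilde k_b\ge256$ carry at least half of $S$.* For each such block, independently draw $g^b$ uniformly from the set given by Lemma 6. Put

$$|\beta|=\vartheta\sum_bg^b,\qquad \vartheta^2=c_0r_*/S\le12c_0/n,$$

and attach independent uniform signs. Then $\|\beta\|^2\lesssim c_0$ and $\mathcal E(|\beta|)\lesssim c_0r_*/t$, so $\beta\in\Theta(R)$.

Fix $b$. Reveal all coefficients outside this block and subtract their contribution in (A.5). Since $(g^b)^T\Sigma g^b=S_b$, the marginal law of the residual responses does not depend on $g^b$. The product of this law and the law of the covariates is therefore a common reference measure. By Lemma 5, the divergence from it, given $g^b$, is

$$\lesssim n^2\vartheta^4\|g^b\|_4^4\lesssim c_0^2\tilde k_b.$$

There are at least $e^{\tilde k_b/64}$ choices of $g^b$. Fano's inequality shows that the Bayes risk on this block is $\gtrsim\vartheta^2S_b$. Summing over the disjoint blocks proves the bound.

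*Case 2: blocks with $\tilde k_b<256$ carry at least half of $S$.* Let $a^2=\max_bS_b/\nu_b$ over these blocks. Then $S_b\lesssim\min(a^2\nu_b,1/\nu_b)$. The $\nu_b$ lie in a geometric progression, so summation gives $S\lesssim a$ and hence $a\gtrsim D$.

In a maximizing block, take a top eigenvector $f$ of $\Gamma_b$ with $\|f\|^2=\|\Gamma_b\|\ge S_b/256$. Since $ff^T\preceq\Gamma_b$, the unit vector $g=|f|/\|f\|$ satisfies

$$t\mathcal E(g)\lesssim1,\qquad \|g\|_4^4\le\|g\|_\infty^2\lesssim\nu_b/S_b\lesssim D^{-2}.$$

Take $|\beta|=(c_0r_*)^{1/2}g$ with independent uniform signs. Again $\beta\in\Theta(R)$. By Lemma 5, the joint law of covariates and failure times has divergence $\lesssim c_0^2$ from the product of its marginals.

This product is itself a Cox model. Its coefficient vector is zero, and its cumulative baseline hazard is $-\log E\exp\{-(u/\tau)e^{\rho N}\}$, where $\rho^2=\beta^T\Sigma\beta\lesssim c_0$. At $u=\tau$ the latter lies in $[1/2,2]$, so (C2) holds. The two hypotheses have magnitude vectors at squared distance $c_0r_*$. Le Cam's two-point inequality completes the proof. ∎

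**Proof of Proposition 1.** For the upper bound in (a), multiply $y$ coordinatewise by $\epsilon$ and project onto the eigenvectors of $tL$ with eigenvalues at most $1/2$. There are at most $4D_2(t)$ of them, so the result $x$ satisfies

$$E_\gamma\|x-m\|^2\lesssim\delta^2+t\mathcal E(m)+\sigma^2D_2(t).$$

Rescale using $\hat\zeta=\|\Sigma^{1/2}\operatorname{diag}(\epsilon)x\|$. Lemma 1 and $D_2(t)\ge1$ give the bound.

In (A.5), the divergence between the laws for $\beta$ and $\beta'$ equals

$$n\big[\exp\{(\beta-\beta')^T\Sigma(\beta-\beta')/2\}-1\big]\lesssim n\|\beta-\beta'\|^2.$$

Choose $t$ with $tR^2=D_2(t)/n$. Let $\Gamma$ project onto the eigenvectors of $tL$ with eigenvalues at most 1. Its rank $k$ is at least $D_2(t)$. If $k\ge256$, scale the vectors of Lemma 6 to squared norm of order $c_0\{1\wedge(D_2(t)/n)\}$, attach the known signs, and apply Fano's inequality. If $k<256$, compare zero with a vector of constant magnitude and squared norm $c_0/n$. Both cases give a lower bound of order $r_2(R)$.

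For (b), take $\beta_j=\pm\{c_0/(n\vee|A|)\}^{1/2}$ on $A$ and zero elsewhere. These vectors have $\mathcal E(|\beta|)=0$, and changing one sign gives divergence $\lesssim c_0$. Assouad's lemma yields the result. ∎

**Proof of Theorem 1.** We first fix $t$ and an optimal $K$ and show that each round contracts the error. Condition on the input $x$ of a round, which is independent of $y^{(r)}$ under $E_\gamma$. With $\mu^{(i)}=\phi_i(|\gamma|/\varsigma)$, Gaussian integration gives

$$E_\gamma Z_j^{(1)}=(\mu_j^{(1)})^2,\qquad E_\gamma Z_j^{(2)}=\mu_j^{(2)},\qquad \operatorname{Var}Z_j^{(2)}\le1.$$

Lemma 4 applies to $\hat\mu^{(1)}$. The same bound holds for the least squares fit $\hat\mu^{(2)}$, whose total variance on $V_b$ is at most $k_b$.

For $i=1,2$, choose the comparison vectors $c_b$ by applying Lemma 3 to $f=\phi_i(m/\varsigma)-\phi_i(\tilde x/\varsigma)$. Up to absolute constants, $\varsigma^2\|f\|^2$ is at most $\|\tilde x-m\|^2$, and $\varsigma^2\mathcal E(f)$ is at most $\mathcal E(m)+\mathcal E(\tilde x-m)$. Also, $\||\gamma|-m\|\le\delta$. Since $\phi^{-1}$ is Lipschitz, the output $x^+$ satisfies

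$$E_\gamma(\|x^+-m\|^2\mid x)\le C_0\{\delta^2+t\mathcal E(m)+t\mathcal E(\tilde x-m)+h^{-2}\|\tilde x-m\|^2\}+C_h\varsigma^2D_1(t),$$

where $C_0\ge1$ is absolute and $C_h$ depends only on $h$.

Put $\widetilde L=h^2tL$. From $(I+\widetilde L)(\tilde x-m)=x-m-\widetilde Lm$ and $\widetilde L(I+\widetilde L)^{-1}\widetilde L\preceq\widetilde L$, we get

$$\|\tilde x-m\|^2+h^2t\mathcal E(\tilde x-m)\le2\|x-m\|^2+2h^2t\mathcal E(m).$$

Choose $h^2=8C_0$. Then

$$E_\gamma\|x^+-m\|^2\le\tfrac14E_\gamma\|x-m\|^2+3C_0\{\delta^2+t\mathcal E(m)\}+C_h2^{r+1}\sigma^2D_1(t).$$

The additive terms of round $r$ enter the final error with weight $4^{1-r}$, so their sum converges. The initial error contributes at most $\|m\|^2/n^2$. Hence each candidate satisfies

$$E_\gamma\|x_\ell-m\|^2\lesssim\delta^2+t_\ell\mathcal E(m)+\pi_\ell. \tag{A.6}$$

We next analyze the selection rule, conditionally on the candidates. Fix $\ell$, and put $d_0=\|x_\ell-|\gamma|\|$ and $d_{\ell'}=\|x_\ell-x_{\ell'}\|$. In coordinate $j$, write $a=|\gamma_j|-x_{\ell j}$ and $b=(x_{\ell'j}-x_{\ell j})/2$. Let $c\in[-1,1]$ be the ratio appearing in $\mathcal T$. The mean of the $j$th summand is

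$$2b(a-b)+c(a-b)^2\le a^2-b^2.$$

Also, $|c\gamma_j|\le2|b|+|a|$. Therefore

$$E_\gamma\mathcal T(x_\ell,x_{\ell'})\le d_0^2-d_{\ell'}^2/4,\qquad \operatorname{Var}\mathcal T(x_\ell,x_{\ell'})\lesssim\sigma^4p+\sigma^2(d_0^2+d_{\ell'}^2).$$

Let $\Xi=\max_{\ell'}\{\mathcal T(x_\ell,x_{\ell'})+d_{\ell'}^2/8-\pi_{\ell'}\}$. Apply $(z-u)_+\le z^2/(4u)$ to each centered statistic, with $u=d_0^2+d_{\ell'}^2/8+\pi_{\ell'}$. This gives

$$E_\gamma\Xi_+\lesssim d_0^2+\sum_{\ell'}(\sigma^4p/\pi_{\ell'}+\sigma^2)\lesssim d_0^2+\sigma^2\sqrt p.$$

The selection criterion at $\ell$ is at most $\Xi+\pi_\ell$. By antisymmetry of $\mathcal T$, its value at $\hat\ell$ is at least $d_{\hat\ell}^2/8-\Xi-\pi_\ell$. Thus $d_{\hat\ell}^2\le16(\Xi+\pi_\ell)$. It follows that (A.6) remains true, for every $\ell$, with $x_{\hat\ell}$ on the left.

Given any $t$, let $\ell\ge1$ be least with $D_1(t)\le2^\ell\sqrt p$. By (2.3) this candidate exists, with $t_\ell\le t$ and $\pi_\ell\le2\sigma^2D_1(t)$. Lemma 2 with $A=V$, together with $\|\widehat m\|\le M$, proves (a).

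For (b), continuity provides $t>0$ with $tR^2=D_1(t)/n$. Lemma 7 gives a lower bound of order $1\wedge tR^2\ge r_1(R)/2$, and (a) gives the matching upper bound. ∎

**Proof of Theorem 2.** Put $t'=t\log(4p)$ and $\bar m_j=(\sum_iQ_{ji}\gamma_i^2)^{1/2}$. By the reverse triangle inequality, $Q_{ji}\le2P_{ji}$, and $I-P\preceq t'L$,

$$\|\bar m-m\|^2\le2\sum_{i,j}P_{ji}(|\gamma_i|-m_j)^2\le4\delta^2+8t'\mathcal E(m). \tag{A.7}$$

Apply (A.1) with $a=\bar m_j$. The linear noise term is Gaussian with variance at most $16\sigma^2\|Q_j\|\bar m_j^2$. By Bernstein's inequality, the centered quadratic term divided by $\sigma^2\|Q_j\|$ is subexponential with an absolute constant. Hence $|\check m_j-\bar m_j|/(\sigma\|Q_j\|^{1/2})$ has sub-Gaussian tails with absolute constants. Soft thresholding satisfies

$$|x_j-\bar m_j|\le\min(\bar m_j,2\lambda_j)+(|\check m_j-\bar m_j|-\lambda_j)_+.$$

For large $h'$, the expected squares of the last terms sum to $O(\sigma^2)$. Together with (A.7), this gives

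$$E_\gamma\|x-m\|^2\lesssim\delta^2+\sigma^2+t'\mathcal E(m)+\sum_{j\in A}\min(m_j^2,\lambda_j^2). \tag{A.8}$$

Let $P^A=\exp(-t'L_{AA})$. This is the kernel of the random walk killed on leaving $A$, so $0\le P^A_{ij}\le P_{ij}$. Call $j\in A$ *interior* if $\sum_iP^A_{ij}\ge1/2$. We have

$$\sum_{j\in A}m_j^2\Big(1-\sum_iP^A_{ij}\Big)\le m_A^T(I-P^A)m_A\le t'\mathcal E(m).$$

Thus the vertices that are not interior contribute at most $2t'\mathcal E(m)$ to (A.8).

For interior $j$, put $g=P^Ae_j$, so that $\|g\|^2\ge1/(4p)$. We use a log-convexity argument in the spirit of Arora, Barak and Steurer (2015). The function $u\mapsto\log\|\exp(-uL_{AA})e_j\|^2$ is convex and vanishes at zero. Comparing its derivative at $t'$ with its chord gives

$$2t'\mathcal E(g)/\|g\|^2\le-\log\|g\|^2\le\log(4p),$$

that is, $t\mathcal E(g)\le\|g\|^2/2$. For an optimal $K\in\mathcal K(t,A)$, (2.1) now yields

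$$\|g\|\le2\|Kg\|\le2\sum_iP^A_{ij}\|Ke_i\|.$$

The vector $g/\|g\|_1$ is feasible in the definition of $Q_j$, so $\|Q_j\|\le2\|g\|$. Summing over interior vertices gives $\sum_j\|Q_j\|\le4D_1(t,A)$. Substituting into (A.8) and applying Lemma 2 proves (a).

The upper bound in (b) follows by optimizing $t$ and using $\|\widehat m_t\|\le M$. For the lower bound, choose $t>0$ with $tR^2=\max_{|A|\le s}D_1(t,A)/n$ and apply Lemma 7 to a maximizing set $A$. ∎
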